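# Critical Exponents for Vanishing Randomization in Concurrent Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Live-group templates for concurrent games let action probabilities tend to zero, so a controller may approach deterministic behavior at runtime. We ask how fast a winning controller can do so. Given a non-increasing sequence $\varepsilon_t\to0$, we require Player 1 to put probability at least $1-\varepsilon_t$ on a single action in round $t$. For finite concurrent parity games with deterministic transitions, we prove that every state has a computable exponent $d$ such that she can win almost surely under this restriction if and only if $\sum_t\varepsilon_t^d=\infty$. The exponents that occur are exactly $0$, $1$, the rationals $d\ge2$, and $\infty$. For Büchi objectives, the exponent of a winning state is at most the number of live groups. Conjoining one Büchi and one co-Büchi objective can make it exponential in the number of states.

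## 1 Introduction

Concurrent games on graphs model a controller and an environment that move at the same time [6,7]. To win such a game with probability one, the controller often has to randomize. This has a cost: a robot that takes a random turn is not taking the turn its planner prefers. One would therefore like randomization to fade over time.

The *concurrent strategy templates* of Anand et al. [1] leave room for this. Their live-group condition places no lower bound on the probability of progress actions. It only asks that these probabilities, summed over the visits to a group of states, diverge. The runtime adaptation proposed in [1] may thus converge to deterministic choices. However, the visits to a group can be very rare, and so the condition does not say how random the controller has to be *in round $t$*.

For Markov chains, the corresponding question is classical. Hajek [9] and Tsitsiklis [15] characterized successful cooling schedules for simulated annealing by the divergence of a series. In their setting there is no opponent, and the order of magnitude of each rare transition is given. For concurrent games, earlier work restricts the memory and precision of strategies [5] or studies their smallest positive probability [10]. Entropy bounds have been studied for repeated games [14].

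**Contribution.** We consider finite concurrent parity games with deterministic transitions. In round $t$, Player 1 may deviate from an action of her choice with probability at most $\varepsilon_t$, where $\varepsilon_t$ is non-increasing and tends to $0$.

(i) *A series test.* Every state has a computable *critical exponent* $d$ such that Player 1 can win almost surely iff $\sum_t\varepsilon_t^d=\infty$ (Theorem 1). The test needs no further regularity of the schedule and covers strategies with arbitrary memory.

(ii) *The range of exponents.* The critical exponents are exactly
$$\{0,1\}\ \cup\ (\mathbb Q\cap[2,\infty))\ \cup\ \{\infty\},$$
and each finite value occurs in a Büchi game (Theorem 3). For example, if Player 1 can win with deviations of order $t^{-0.51}$, then she can also win with deviations of order $1/(t\log t)$.

(iii) *Templates and composition.* On the winning region of a Büchi game, the largest exponent is at most the number of live groups, and a template of linear constraints achieves it (Theorem 2). A Büchi objective with exponent at most $n+1$ and a co-Büchi objective with exponent $0$ can have a conjunction with exponent $2^{n-1}$ (Theorem 4).

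Several of our tools are known. Semi-algebraic values and their bounded variation come from Bewley and Kohlberg [4] and Mertens and Neyman [13]. Our claim game adapts Martin's auxiliary game [12], and Lemma 5 is a regularity property of the kind proved in [11,12]. Potential inequalities serve as permissive strategy representations for turn-based stochastic games in [2]. The game in Theorem 4 is a repeated version of Purgatory [10]. To our knowledge, the series test for games and the range of its exponents are new.

## 2 Preliminaries

This section fixes the model, which is that of [1], and lists the standard facts we use.

**Concurrent Game Graphs.** A game graph $G=(V,\Gamma_1,\Gamma_2,\delta)$ has a finite state set $V$ and finite non-empty action sets $\Gamma_i(v)\subseteq\Gamma_i$. Actions $a\in\Gamma_1(v)$ and $b\in\Gamma_2(v)$ lead to the state $\delta(v,a,b)$. A *play* is an infinite path, and a finite path $v_0\dots v_t$ is a *history of round $t$*. For a function $u$ on states and a distribution $p$ on $\Gamma_1(v)$, we write
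$$u(v,p,b):=\sum_a p(a)\,u(\delta(v,a,b)).$$
All norms are maximum norms.

**Strategies and Winning.** A strategy maps each history to a distribution on the available actions. A *template* is a set of Player 1 strategies. A parity objective is given by a coloring $\mathrm{col}:V\to C$ with $C\subset\mathbb N$ finite. A play is winning if the largest color it sees infinitely often is even. Büchi objectives, co-Büchi objectives and the conjunction of one of each are special cases. A Player 1 strategy *wins from $v$* if, against every Player 2 strategy, the play from $v$ is winning with probability $1$. The states admitting such a strategy form the winning region $\mathcal W_1$.

**Subgames.** A non-empty set $W\subseteq V$ is *closed* if every $v\in W$ has an action $a$ with $\delta(v,a,b)\in W$ for all $b$. The graph $G[W]$ keeps the states of $W$ and only these actions of Player 1. This is the effect of a safety template in [1].

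**Standard Tools.** See [3] for (T1) and (T2), and [17] for (T3).

- **(T1)** Sets that are first-order definable over $(\mathbb R,+,\cdot,<)$ are semi-algebraic, i.e., Boolean combinations of polynomial sign conditions. The translation is effective, and sentences are decidable.
- **(T2)** A semi-algebraic function of $x>0$ is monotone near $0$. If positive, it is $\Theta(x^r)$ as $x\to0$ for some rational $r$. Hence, if $x\mapsto u_x\in[0,1]^n$ is semi-algebraic and $\eta>0$, there is $\bar x>0$ such that $\sum_t\|u_{x_{t+1}}-u_{x_t}\|\le\eta$ for every non-increasing sequence $(x_t)$ in $(0,\bar x]$.
- **(T3)** (Lévy.) Almost surely, infinitely many events of an adapted sequence occur iff their conditional probabilities given the past have infinite sum.

## 3 Overview and Problem Statement

The *default action* of a distribution $p$ is a most likely action, with ties broken in a fixed way. The *deviation* of $p$ is $\mathrm{dev}(p):=1-\max_a p(a)$.

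**Definition 1.** A *schedule* is a non-increasing sequence $\varepsilon=(\varepsilon_t)_{t\ge0}$ in $(0,\frac12]$ that tends to $0$. The *cooling template* $\Lambda_{\rm cool}(\varepsilon)$ consists of the strategies $\pi$ with $\mathrm{dev}(\pi(h))\le\varepsilon_t$ for all $t$ and all histories $h$ of round $t$. Such strategies *obey* $\varepsilon$. We write $\mathcal W(\varepsilon)$ for the set of states from which one of them wins.

Our problem is to determine $\mathcal W(\varepsilon)$ for all schedules at once. Two examples show what to expect. In both, a *pennies state* is a state where each player picks a bit and the successor depends only on whether the bits match.

**Integer Exponents.** The *pit of depth $m$* has pennies states $z_1,\dots,z_m$ and an exit $z_0$. At $z_i$, a match leads to $z_{i-1}$ and a mismatch leads to $z_m$. Let $z_0$ be an absorbing Büchi target. If Player 1 deviates with probability $\varepsilon_j$ at the $j$-th visit to each state, she follows the live-group template of [1] as soon as $\sum_j\varepsilon_j=\infty$. Under the cooling template, she instead needs $m$ deviations in consecutive rounds, and the criterion becomes $\sum_t\varepsilon_t^m=\infty$.

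This example also explains why schedules are monotone. Let $m=2$, and let $\varepsilon_t$ be summable over odd $t$. Then Player 2 prevents all matches in odd rounds with positive probability, however slowly the even terms decay.

**Fractional Exponents.** Now take a pit of depth $2$, an absorbing target $\ell_0$, and pennies states $\ell_1,\ell_2$. At $\ell_j$, a match leads to $\ell_{j-1}$ and a mismatch to $z_0$. The successors of $z_0$ are as follows.

| | $b=0$ | $b=1$ |
|---|---|---|
| $a=0$ | $\ell_2$ | $z_0$ |
| $a=1$ | $z_2$ | $\ell_1$ |

Suppose deviations are capped at $x$, and Player 1 plays $a=1$ with probability $y\le x$. Against $b=1$, reaching $\ell_0$ takes about $1/(xy)$ rounds. Against $b=0$, it takes about $x^{-2}(1+yx^{-2})$ rounds, because each deviation drops her into the pit. The best choice is $y\approx x^{3/2}$, far below the cap, and it gives the exponent $5/2$. Section 6 proves this and generalizes it.

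## 4 Computing Critical Exponents

We cut plays into long blocks and determine what Player 1 can achieve in one block (Section 4.2). We then join the blocks (Section 4.3). Throughout, $x^\infty:=0$ for $0<x<1$.

### 4.1 Preliminaries

It does not matter in which round the game starts, and it suffices to know when Player 1 wins from *all* states. Write $\varepsilon^{+k}:=(\varepsilon_{t+k})_{t\ge0}$.

**Lemma 1.** *Let $\varepsilon$ be a schedule.*

*(i) $\mathcal W(\varepsilon^{+k})=\mathcal W(\varepsilon)$ for all $k$.*

*(ii) $v\in\mathcal W(\varepsilon)$ iff $v$ lies in a closed set $W$ such that, from every state of $G[W]$, some strategy obeying $\varepsilon$ wins in $G[W]$.*

### 4.2 Blocks and Phases

**Summaries.** Let $S:=V\times(C\cup\{\bot\})$, where $\bot$ is smaller than all colors. We view $S$ as a game graph in which $a,b$ lead from $(v,i)$ to $(v',\max\{i,\mathrm{col}(v')\})$, where $v'=\delta(v,a,b)$. A *block* is a path $v_0\dots v_l$ with $l\ge1$. It leads from $(v_0,\bot)$ to its *summary* $(v_l,\max_{1\le j\le l}\mathrm{col}(v_j))$. A *payoff* is a function $f:S\to[0,1]$ that vanishes on $V\times\{\bot\}$.

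**A Stopping Game.** Fix a cap $x\in(0,\frac12]$ and a discount rate $\lambda>0$. Suppose Player 1 may stop at any time and collect $f$. The value $U^f_{x,\lambda}\in[0,1]^S$ is defined as the unique solution of
$$u=\max\Big\{f,\ \frac{\mathrm{Pre}_x(u)}{1+\lambda}\Big\},\qquad \mathrm{Pre}_x(u)(s):=\max_{\mathrm{dev}(p)\le x}\ \min_b\ u(s,p,b).\tag{1}$$
The right-hand side is a monotone contraction on $\mathbb R^S$. Consequently, any $u$ that satisfies (1) with $\le$ is at most $U^f_{x,\lambda}$. Moreover, $U^f_{x,\lambda}$ is continuous in $(x,\lambda)$, non-increasing in $\lambda$, and $1$-Lipschitz in $f$. By (T1), it is semi-algebraic in $(x,\lambda,f)$.

Intuitively, $\lambda=x^e$ gives Player 1 about $x^{-e}$ rounds. The limit value as $x\to0$ turns out to change at only finitely many $e$, independently of $f$. For $N\ge2$, let
$$D:=\{i/j\mid 0\le i\le N,\ 1\le j\le N\}\cup\{\infty\}.$$
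A *phase* is an open interval $J=(\alpha,\beta)$ between consecutive elements of $D$. For $K\ge2$, put
$$\Omega_J(K):=\{(x,\lambda)\mid 0<x<1/K,\ \ Kx^\beta<\lambda<x^\alpha/K\}.$$

**Lemma 2.** *For every $N$ above a bound computable from the game, the following holds. For each phase $J$ and payoff $f$, there is $F_J(f)\in[0,1]^S$ with*
$$\lim_{K\to\infty}\ \sup_{(x,\lambda)\in\Omega_J(K)}\|U^f_{x,\lambda}-F_J(f)\|=0.$$

We fix one $N$ that works for all subgames $G[W]$. By Lemma 2,
$$F_J(f)=\lim_{x\to0}U^f_{x,x^e}\quad\text{for every }e\in J.\tag{2}$$
Hence $F_J$ is $1$-Lipschitz and non-decreasing in $J$. Taking $e$ rational shows that it is effectively semi-algebraic.

**The Phase of a Schedule.** Every schedule has a unique phase $J=(\alpha,\beta)$ with $\sum_t\varepsilon_t^\alpha=\infty$ and $\sum_t\varepsilon_t^\beta<\infty$. The operator $F_J$ describes exactly what this schedule allows in late blocks.

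**Lemma 3.** *Let $\varepsilon$ have phase $J$, and let $\eta>0$.*

*(i) For every payoff $f$, state $v$ and starting round, Player 1 can play a block from $v$, obeying $\varepsilon$ and deciding when it ends, with the following guarantee. Against every opponent, the block ends almost surely and its summary $s$ satisfies $\mathbb E f(s)\ge F_J(f)(v,\bot)-\eta$.*

*(ii) There is a round $t(\eta)$ such that the following holds for all $t_1>t_0\ge t(\eta)$, all $f$ and all $v$. For every strategy that obeys $\varepsilon$ on the block from $v$ between rounds $t_0$ and $t_1$, Player 2 has a response with $\mathbb E f(s)\le F_J(f)(v,\bot)+\eta$.*

### 4.3 The Series Test

To join blocks, we use a turn-based game in which the schedule no longer appears. A position $(v,r)$ stands for the claim that Player 1 can win from $v$ with probability about $r$.

**Definition 2.** The *claim game* $\mathcal K_J$ has positions $(v,r)\in V\times(0,1]$. Prover chooses a payoff $f$ with $F_J(f)(v,\bot)\ge r$. Challenger then chooses $(v',i)$ with $f(v',i)>0$. The color $i$ is emitted, and the next position is $(v',f(v',i))$. Prover wins if the largest color emitted infinitely often is even.

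There are no dead ends, since the payoff that is $1$ on $V\times C$ is always legal and the payoff $0$ never is.

**Proposition 1.** *Let $\varepsilon$ have phase $J$. Then $\mathcal W(\varepsilon)=V$ iff Prover wins $\mathcal K_J$ from $(v,\frac12)$ for every $v\in V$.*

Thus winning depends on a schedule only through its phase, which leads to our first main result.

**Theorem 1.** *For every state $v$ of a concurrent parity game, there is a unique $d(v)\in\mathbb Q_{\ge0}\cup\{\infty\}$ such that, for every schedule $\varepsilon$,*
$$v\in\mathcal W(\varepsilon)\iff\sum_t\varepsilon_t^{\,d(v)}=\infty.$$
*The number $d(v)$ is computable.*

We call $d(v)$ the *critical exponent* of $v$. Exponent $0$ means that every schedule works, and exponent $\infty$ means that none does. Our algorithm uses quantifier elimination, and we make no claim about its efficiency.

## 5 Drift Templates and Strategy Extraction

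For a Büchi objective $\Box\Diamond I$, exponents and strategies have a simpler description. Passing to $G[\mathcal W_1]$ does not change the exponents of winning states, so we assume $\mathcal W_1=V\ne I$. Let $X_0:=I$ and
$$X_{i+1}:=X_i\cup\{v\mid\forall b\,\exists a.\ \delta(v,a,b)\in X_i\}.$$
These sets exhaust $V$ [7]. The least $k$ with $X_k=V$ is the number of live groups outside $I$ in the template of [1].

Let $\tau_x(v)$ be the optimal worst-case expected time to reach $I$ under the constant cap $x$. Formally, $\tau_x$ is the least non-negative function that vanishes on $I$ and satisfies
$$\tau(v)=1+\min_{\mathrm{dev}(p)\le x}\ \max_b\ \tau(v,p,b)\qquad(v\notin I).\tag{3}$$
Put $T(x):=\max_v\tau_x(v)$. The following template asks for a decrease of this potential in expectation.

**Definition 3.** The *drift template* $\Lambda_{\rm drift}(\varepsilon)$ consists of the strategies $\pi$ such that
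$$\tau_{\varepsilon_t}(v,\pi(h),b)\le\tau_{\varepsilon_t}(v)-\tfrac12$$
for all $t$, all histories $h$ of round $t$ ending in a state $v\notin I$, and all $b$.

In each state and round, these are finitely many linear constraints, within which a controller can adapt freely.

**Theorem 2.** *Let $(G,\Box\Diamond I)$ be a Büchi game with $\mathcal W_1=V\neq I$, and let $d^*:=\max_v d(v)$. Then $T(x)=\Theta(x^{-d^*})$ and $d^*\le k$. If $\sum_t\varepsilon_t^{d^*}=\infty$, then every strategy in $\Lambda_{\rm drift}(\varepsilon)$ wins from every state. Moreover, $\Lambda_{\rm drift}(\varepsilon)\cap\Lambda_{\rm cool}(\varepsilon)$ contains a strategy that depends only on the current state and round.*

## 6 The Range of Critical Exponents

This section determines which exponents occur. The key observation concerns time scales below $x^{-2}$. On such scales, two deviations almost never happen in quick succession. Player 1 should therefore be able to scale all deviations by a factor $\theta$ and achieve the same result in $1/\theta$ times as many rounds. The next lemma makes this precise.

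**Lemma 4.** *For all $f,x,\lambda$ and all $0<\theta\le1$,*
$$U^f_{\theta x,\theta\lambda}\ \ge\ U^f_{x,\lambda}-|S|\,\big(x+x^2/\lambda\big).$$

This excludes exponents strictly between $1$ and $2$. Above $2$, the second example of Section 3 can be tuned to any non-integer rational value.

**Theorem 3.** *The set of critical exponents of states of concurrent parity games is*
$$\{0,1\}\cup(\mathbb Q\cap[2,\infty))\cup\{\infty\}.$$
*Every finite value occurs in a Büchi game with a single absorbing target. The value $\infty$ occurs at a winning state of a co-Büchi game. Finally, $d(v)=0$ iff a deterministic strategy wins from $v$.*

## 7 Composition of Objectives

A main use of templates in [1] is to combine Büchi and co-Büchi objectives. Such a combination can require far more randomization than either objective alone.

For $n\ge1$, let $G_n$ have states $s_0,\dots,s_n$ and $\mathit{bad}$. The states $s_0$ and $\mathit{bad}$ lead to $s_n$. At $s_i$ with $i\ge1$, the successors are as follows.

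| | wait | throw |
|---|---|---|
| hide | $s_n$ | $s_{i-1}$ |
| run | $s_{i-1}$ | $\mathit{bad}$ |

Intuitively, the risk Player 1 takes at each state must be small compared with her chance of passing all later states. This squares her success probability at each level.

**Theorem 4.** *In $G_n$, the exponent of $s_n$ is at most $n+1$ for $\Box\Diamond s_0$, is $0$ for $\Diamond\Box\neg\mathit{bad}$, and is $2^{n-1}$ for their conjunction.*

## A Formal Proofs of the Results

### A.1 Proofs for Section 4

**Proof of Lemma 1.** (i) It suffices to treat $k=1$. Since $\varepsilon^{+1}\le\varepsilon$, we have $\mathcal W(\varepsilon^{+1})\subseteq\mathcal W(\varepsilon)$.

Conversely, let $\pi$ obey $\varepsilon$ and win from $v$. In round $t$, multiply the probabilities of all non-default actions by $\varepsilon_{t+1}/\varepsilon_t$, and move the freed mass to the default action. The new strategy obeys $\varepsilon^{+1}$. The default probability was at least $\frac12$ and grows by at most $\varepsilon_t-\varepsilon_{t+1}$. So, against any opponent, the probability of each history grows by a factor of at most
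$$\prod_t\big(1+2(\varepsilon_t-\varepsilon_{t+1})\big)\le\exp(2\varepsilon_0)<3.$$
This bound extends to all Borel sets. Hence losing still has probability $0$.

(ii) The "if" direction is immediate. For the converse, let $W:=\mathcal W(\varepsilon)$, and let $\pi$ obey $\varepsilon$ and win from some $v\in W$. Let $h$ be a history that has positive probability under $\pi$ against some opponent. The continuation of $\pi$ after $h$ must win, and it obeys $\varepsilon$. Thus $h$ ends in $W$. On such histories, $\pi$ therefore uses only actions that surely stay in $W$. So $W$ is closed. After choosing deterministic actions of $G[W]$ on all other histories, $\pi$ wins from $v$ in $G[W]$. ∎

**Proof of Lemma 2.** For each $s\in S$, (T1) describes the relation $y=U^f_{x,\lambda}(s)$ by sign conditions on finitely many polynomials in $(x,\lambda,f,y)$. Let $N\ge2$ be at least the sum of their degrees, for every $s$.

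Fix $s$ and $f$. Let $Q(x,\lambda,y)$ be the product of those polynomials that are not identically zero after substituting $f$. Then $Q$ vanishes on the graph of $(x,\lambda)\mapsto U^f_{x,\lambda}(s)$. Otherwise, all signs would be constant near some point of the graph, and the graph would have an interior point. Write
$$Q=\sum q_{ij}(y)\,x^i\lambda^j,$$
summing over the pairs with $q_{ij}\ne0$. Here $0\le i,j\le N$.

By the definition of $D$, no two of the functions $e\mapsto i+je$ agree at a point of $J=(\alpha,\beta)$. So one pair $(i_0,j_0)$ gives the strictly smallest function throughout $J$. For any other pair, put $(k,l):=(i-i_0,j-j_0)$, so that $k+le>0$ on $J$. Then $x^k\lambda^l\le1/K$ on $\Omega_J(K)$:

- If $l=0$, then $k\ge1$.
- If $l>0$, then $k+l\alpha\ge0$ and $x^k\lambda^l\le x^{k+l\alpha}K^{-l}$.
- If $l<0$, then $\beta<\infty$, $k+l\beta\ge0$ and $x^k\lambda^l\le x^{k+l\beta}K^{l}$.

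Dividing $Q=0$ by $x^{i_0}\lambda^{j_0}$ gives $|q_{i_0j_0}(U^f_{x,\lambda}(s))|=O(1/K)$ uniformly on $\Omega_J(K)$. For large $K$, the values $U^f_{x,\lambda}(s)$ thus lie in an arbitrarily small neighborhood of the finitely many roots of $q_{i_0j_0}$. The sets $\Omega_J(K)$ are non-empty, connected and decreasing in $K$, and $U^f$ is continuous. Hence the values converge to a single root. ∎

**Proof of Lemma 3.** It suffices to obtain errors that are fixed multiples of $\eta$. Given $f$, choose $K$ such that $\|U^f_{x,\lambda}-F_J(f)\|\le\eta$ on $\Omega_J(K)$.

(i) Let $\lambda(x):=x^\alpha/(2K)$. The map $x\mapsto U^f_{x,\lambda(x)}$ is semi-algebraic because $\alpha$ is rational. Choose $\bar x$ for this map as in (T2), and so small that $(x,\lambda(x))\in\Omega_J(K)$ for $x\le\bar x$. Put
$$x_t:=\min\{\varepsilon_t,\bar x\},\qquad\lambda_t:=\lambda(x_t),\qquad u_t:=U^f_{x_t,\lambda_t}.$$
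Then $\sum_t\lambda_t=\infty$ and $\sum_t\|u_{t+1}-u_t\|\le\eta$.

Let $s_t\in S$ be the position in round $t$, starting from $s_{t_0}=(v,\bot)$. Player 1 stops in the first round $R$ with $u_R(s_R)\le f(s_R)+\eta$. If $R=t_0$, then $F_J(f)(v,\bot)\le2\eta$, and any single deterministic move is good enough. So assume $R>t_0$.

For $t<R$, we have $u_t(s_t)>f(s_t)+\eta$, and (1) gives
$$\mathrm{Pre}_{x_t}(u_t)(s_t)=(1+\lambda_t)u_t(s_t)\ge u_t(s_t)+\eta\lambda_t.$$
Player 1 plays a distribution attaining $\mathrm{Pre}_{x_t}$. With $Y_t:=u_t(s_t)$, summing over rounds yields
$$\mathbb E\,Y_{\min(R,t)}\ \ge\ Y_{t_0}-\eta+\eta\,\mathbb E\sum_{t_0\le j<\min(R,t)}\lambda_j.$$
Since $Y\le1$ and $\sum_j\lambda_j=\infty$, the round $R$ is finite almost surely. Letting $t\to\infty$, we get
$$\mathbb E f(s_R)\ge\mathbb E\,Y_R-\eta\ge Y_{t_0}-2\eta\ge F_J(f)(v,\bot)-3\eta.$$

(ii) The payoffs have a finite $\eta$-net, and $F_J$ is $1$-Lipschitz. So it suffices to find $t(\eta)$ for a single $f$.

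If $\beta<\infty$, let $\lambda(x):=2Kx^\beta$ and $u_x:=U^f_{x,\lambda(x)}$. If $\beta=\infty$, let $\lambda(x):=0$ and $u_x:=\lim_{\lambda\to0}U^f_{x,\lambda}$. In both cases, $u_x$ is semi-algebraic in $x$, lies within $\eta$ of $F_J(f)$ for small $x$, and satisfies
$$f\le u_x,\qquad \mathrm{Pre}_x(u_x)\le u_x+\lambda(x).$$
Choose $t(\eta)$ so that $\|u_{\varepsilon_t}-F_J(f)\|\le\eta$ for $t\ge t(\eta)$ and
$$\sum_{t\ge t(\eta)}\big(\lambda(\varepsilon_t)+\|u_{\varepsilon_{t+1}}-u_{\varepsilon_t}\|\big)\le\eta.$$
This is possible by (T2) and $\sum_t\varepsilon_t^\beta<\infty$. In round $t$, Player 2 answers Player 1's distribution $p$ with an action $b$ minimizing $u_{\varepsilon_t}(s_t,p,b)$. Then
$$\mathbb E f(s_{t_1})\le\mathbb E\,u_{\varepsilon_{t_1}}(s_{t_1})\le u_{\varepsilon_{t_0}}(v,\bot)+\eta\le F_J(f)(v,\bot)+2\eta.\qquad∎$$

For Proposition 1, we need to express almost-sure winning as a property of individual plays.

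**Lemma 5.** *Let $\pi$ win from $v$. There is a function $g$ from histories starting at $v$ to $[0,1]$ such that:*

*(a) $g(v)\ge\frac34$;*

*(b) for every history $h$ and action $b$, the expectation of $g$ after one round of $\pi(h)$ against $b$ is at least $g(h)$;*

*(c) every play with $g>0$ on infinitely many prefixes is winning.*

*Proof.* Let $\mu_h(A)$ be the supremum, over Player 2 strategies, of the probability of $A$ when the game continues from $h$ under $\pi$. We will find an open set $O$ that contains all losing plays and has $\mu_v(O)\le\frac14$. Then $g(h):=1-\mu_h(O)$ satisfies (a). It satisfies (b) because Player 2 can play $b$ and then continue nearly optimally. It satisfies (c) because a losing play has a prefix all of whose extensions lie in $O$.

The losing plays form a countable union of sets $L$ of the form "the odd color $i$ occurs infinitely often, and no larger color occurs after round $k$". Fix such an $L$ and put
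$$\nu(h):=\inf\{\mu_h(O)\mid O\supseteq L\text{ open}\}.$$
Since $\mu_v$ is countably subadditive, it suffices to show $\nu(v)=0$.

Call a history *marked* if it ends in color $i$ and has no larger color after round $k$. Then $L$ is the set of plays with infinitely many marked prefixes. For a play extending $h$, let $h^+$ be its first marked prefix longer than $h$. Set $\nu(h^+):=0$ if there is none. We claim that
$$\nu(h)\le\sup\mathbb E_h\,\nu(h^+),\tag{4}$$
where the supremum is over Player 2 strategies. For each possible value $h'$ of $h^+$, choose an open $O_{h'}\supseteq L$ with $\mu_{h'}(O_{h'})\le\nu(h')+\eta$. Let $O$ consist of the plays that do not extend $h$ and, for each $h'$, the plays in $O_{h'}$ that extend $h'$. This set is open, contains $L$, and satisfies $\mu_h(O)\le\sup\mathbb E_h\nu(h^+)+\eta$. This proves (4).

Now let $h_0:=v$ and $h_{j+1}:=h_j^+$. From $h_j$, Player 2 uses a strategy within $\eta2^{-j-1}$ of the supremum in (4). For every $j$, the history $h_j$ then exists with probability at least $\mathbb E\,\nu(h_j)\ge\nu(v)-\eta$. Hence $0=\mu_v(L)\ge\nu(v)-\eta$ for every $\eta>0$. ∎

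**Proof of Proposition 1.** Put $\eta_k:=2^{-k-3}$ and $\gamma_k:=\sum_{j\ge k}\eta_j$, so that $\gamma_0=\frac14$.

*Suppose Prover wins from every $(v,\frac12)$.* Player 1 plays in *attempts*. An attempt starts a simulated play of $\mathcal K_J$ at the current state, with claim $r_0=\frac12$. In step $k$, Player 1 takes the payoff $f_k$ chosen by Prover's winning strategy and plays a block according to Lemma 3(i) with error $\eta_k$. Let $s$ be its summary and $r_{k+1}:=f_k(s)$. If $r_{k+1}>0$, she enters $s$ as Challenger's move. Otherwise the attempt *fails*, its later claims count as $0$, and she starts a new attempt.

This strategy obeys $\varepsilon$, and almost surely all blocks end. Conditioned on any history at the start of an attempt, we have $\mathbb E\,r_k\ge\frac12-\gamma_0=\frac14$ for all $k$. Since $r_k\le1$, with probability at least $\frac14$ the attempt never fails. So almost surely some attempt never fails. Its emitted colors are the maxima of consecutive finite blocks, and they satisfy the parity condition. Hence the play is winning.

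*Suppose $\mathcal W(\varepsilon)=V$.* Fix $v$, and choose rounds $t_0<t_1<\cdots$ with $t_k\ge t(\eta_k)$. By Lemma 1(i), some strategy $\pi$ obeying $\varepsilon^{+t_0}$ wins from $v$. We regard $\pi$ as starting in round $t_0$, and take $g$ from Lemma 5.

At the $k$-th position $(v_k,r_k)$, Prover maintains a history $h_k$ that ends in $v_k$ in round $t_k$ and satisfies
$$r_k\le g(h_k)-\gamma_k.$$
This holds initially for $h_0=v$ and $r_0=\frac12$. For $s\in S$, consider the extensions $h'$ of $h_k$ to round $t_{k+1}$ by a block with summary $s$. Let $f(s)$ be the maximum of $0$ and the numbers $g(h')-\gamma_{k+1}$.

By (b), playing $\pi$ on this block gives $\mathbb E f\ge g(h_k)-\gamma_{k+1}$ against every opponent. Lemma 3(ii) then yields
$$F_J(f)(v_k,\bot)\ge g(h_k)-\gamma_{k+1}-\eta_k\ge r_k.$$
So Prover may choose $f$. When Challenger picks $s$, Prover takes a maximizing extension as $h_{k+1}$, which preserves the invariant.

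The histories $h_k$ converge to a play, and $g(h_k)>0$ for all $k$. By (c), this play is winning. The emitted colors are its block maxima, so Prover wins. ∎

**Proof of Theorem 1.** Apply Proposition 1 to the subgames in Lemma 1(ii). It shows that whether $v\in\mathcal W(\varepsilon)$ depends only on the phase $J$ of $\varepsilon$. Since $F_J$ is non-decreasing in $J$, Prover's moves remain legal in later phases. So the phases that are winning for $v$ are upward closed. Let $d(v)$ be the left endpoint of the first one, or $\infty$ if there is none. A schedule has a winning phase exactly when $\sum_t\varepsilon_t^{d(v)}=\infty$.

For $e>0$, the *power schedule* $\varepsilon_t=\frac12(t+1)^{-1/e}$ satisfies $\sum_t\varepsilon_t^d=\infty$ iff $d\le e$. This gives uniqueness.

For computability, we must solve $\mathcal K_J$ for finitely many phases and subgames. For sets $Z_i$ of positions, one for each color, define
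$$\Psi\big((Z_i)_i\big):=\Big\{(v,r)\ \Big|\ \exists f.\ F_J(f)(v,\bot)\ge r\ \wedge\ \forall (v',i).\ \big(f(v',i)>0\Rightarrow(v',f(v',i))\in Z_i\big)\Big\}.$$
Prover's winning set is the nested fixed point of $\Psi$, with greatest fixed points for even colors, least fixed points for odd colors, and larger colors outermost. This is the standard formula for parity games with finitely many colors on arbitrary graphs [8,16].

Every value of $\Psi$ is downward closed in $r$, and hence so is every fixed point involved. Such a set is described by one real threshold per state, together with a bit saying whether the threshold is included. Being a least or greatest fixed point is therefore a first-order property of finitely many reals. Since $F_J$ is effectively semi-algebraic, (T1) decides whether Prover wins from $(v,\frac12)$. ∎

### A.2 Proofs for Section 5

**Proof of Theorem 2.** Under the cap $x$, Player 1 can give every action probability at least $x/|\Gamma_1|$. She then reaches $I$ within $k$ rounds with probability at least $(x/|\Gamma_1|)^k$, from every state. Value iteration for (3), started at $0$, is therefore bounded by $k(|\Gamma_1|/x)^k$. It increases to the least solution $\tau_x$, which is semi-algebraic by (T1). Since $T\ge1$, (T2) gives $T(x)=\Theta(x^{-e})$ for a rational $e\in[0,k]$.

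Given a schedule, let $y_t:=\tau_{\varepsilon_t}/T(\varepsilon_t)\in[0,1]^V$. By (T2), $B:=\sum_t\|y_{t+1}-y_t\|$ is finite. For a play $v_0v_1\dots$, let $Y_t:=y_t(v_t)$. For a round $t_0$, let $R$ be the first round $t\ge t_0$ with $v_t\in I$.

Suppose $\sum_t\varepsilon_t^e=\infty$, and let $\pi\in\Lambda_{\rm drift}(\varepsilon)$. Divide the drift inequality by $T(\varepsilon_t)$ and sum over rounds. This gives
$$\mathbb E\sum_{t_0\le t<R}\frac1{2T(\varepsilon_t)}\le1+B.$$
The full series diverges, so $R<\infty$ almost surely. As $t_0$ is arbitrary, $\pi$ wins. To extract a strategy in both templates, play a minimizer of (3) for $x=\varepsilon_t$ outside $I$, and any fixed action in $I$. In particular, $\mathcal W(\varepsilon)=V$.

Suppose instead that $\sum_t\varepsilon_t^e<\infty$. Choose $t_0$ with
$$\sum_{t\ge t_0}\big(1/T(\varepsilon_t)+\|y_{t+1}-y_t\|\big)\le\tfrac12,$$
and start in round $t_0$ at a state $v$ with $y_{t_0}(v)=1$. Against any strategy obeying $\varepsilon$, Player 2 chooses $b$ to maximize $y_t(v_t,p,b)$. By (3), this ensures $\mathbb E\,Y_{\min(R,t)}\ge\frac12$ for all $t\ge t_0$. Since $Y_R=0$, we get $\Pr(R=\infty)\ge\frac12$. Thus $v\notin\mathcal W(\varepsilon^{+t_0})=\mathcal W(\varepsilon)$.

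So $\mathcal W(\varepsilon)=V$ iff $\sum_t\varepsilon_t^e=\infty$, and therefore $e=d^*$. ∎

The following comparison lets us estimate $\tau_x$.

**Lemma 6.** *Let $\psi\ge0$ vanish on $I$. If $\psi$ satisfies (3) with $\ge$, then $\psi\ge\tau_x$. If it satisfies (3) with $\le$, then $\psi\le\tau_x$.*

*Proof.* In the first case, $\psi$ bounds every step of value iteration. In the second, let $0<\theta<1$ and $\chi:=\theta\psi-\tau_x$. For $v\notin I$, take $p$ optimal for $\tau_x$ and $b$ maximizing $\psi(v,p,b)$. Then $\chi(v)\le\theta-1+\chi(v,p,b)<\max\chi$. So $\chi$ attains its maximum on $I$, where it is $0$. Now let $\theta\to1$. ∎

### A.3 Proofs for Section 6

**Proof of Lemma 4.** Let $n:=|S|$, $u:=U^f_{x,\lambda}$ and $Z:=\{s\mid u(s)>f(s)\}$. For $s\in Z$, (1) provides a distribution $p_s$ with $\mathrm{dev}(p_s)\le x$ and
$$u(s,p_s,b)\ge(1+\lambda)u(s)\quad\text{for all }b.$$
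Let $a_s$ be its default action, and let $s_b$ be the successor of $s$ under $a_s,b$. For $z\in\mathbb R^S$, put $\Delta_{s,b}z:=z(s,p_s,b)-z(s_b)$. This is linear in $z$, and
$$|\Delta_{s,b}z|\le x\,(\max z-\min z).\tag{5}$$
In particular, $u(s_b)\ge u(s)-x$.

Consider the graph on $S$ with edges $s\to s_b$ for $s\in Z$. Let $w(s)$ be the minimum of $u$ over the positions reachable from $s$ in this graph, including $s$ itself. Then $u-nx\le w\le u$, and $w(s_b)\ge w(s)$ for $s\in Z$.

Put $z:=\theta u+(1-\theta)w$ and $\kappa:=nx^2/\lambda$. Since $0\le u-z\le nx$, (5) gives $\Delta_{s,b}z\ge\Delta_{s,b}u-nx^2$. For $s\in Z$, let $p'_s$ play $p_s$ with probability $\theta$ and $a_s$ otherwise. Then $\mathrm{dev}(p'_s)\le\theta x$, and for all $b$,
$$\begin{aligned}
z(s,p'_s,b)&=z(s_b)+\theta\,\Delta_{s,b}z\\
&\ge(1-\theta)w(s)+\theta\,u(s,p_s,b)-\theta nx^2\\
&\ge z(s)+\theta\lambda\,u(s)-\theta\lambda\kappa\\
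&\ge z(s)+\theta\lambda\,(z(s)-\kappa).
\end{aligned}$$
Hence $\mathrm{Pre}_{\theta x}(z-\kappa)\ge(1+\theta\lambda)(z-\kappa)$ on $Z$. Outside $Z$, we have $z-\kappa\le u=f$. So $z-\kappa$ satisfies (1) with $\le$ for the parameters $(\theta x,\theta\lambda)$. Therefore $U^f_{\theta x,\theta\lambda}\ge z-\kappa\ge u-nx-\kappa$. ∎

**Proof of Theorem 3.** We first exclude two intervals and then realize all remaining values.

*No exponent lies in $(0,1)$.* Suppose $d(v)<1$. Then some strategy $\pi$ wins from $v$ under a power schedule with $\sum_t\varepsilon_t<\infty$. Let $\pi'$ always play the default action of $\pi$. Against a suitable opponent, each play of $\pi'$ has probability at least $\prod_t(1-\varepsilon_t)>0$ under $\pi$. So each such play is winning, and the deterministic strategy $\pi'$ wins. A deterministic winning strategy obeys every schedule, which forces $d(v)=0$. This also proves the last statement of the theorem.

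*No exponent lies in $(1,2)$.* Let $J'<J$ be phases contained in $(1,2)$, and pick $e'\in J'$ and $e\in J$. For $\theta:=x^{(e-e')/(e'-1)}\le1$, we have $\theta x^e=(\theta x)^{e'}$. Lemma 4 gives
$$U^f_{\theta x,(\theta x)^{e'}}\ge U^f_{x,x^e}-|S|\,(x+x^{2-e}).$$
Letting $x\to0$ and using (2), we get $F_{J'}\ge F_J$. By monotonicity, $F_{J'}=F_J$. This holds in every subgame, so the phases contained in $(1,2)$ are either all winning for $v$ or all losing. Since $1,2\in D$, an exponent $d(v)\in(1,2)$ would separate a losing phase from a winning one among them.

*Integers occur.* An absorbing target has exponent $0$. Next, consider a pennies state and a function $\psi$ with $\psi(\text{match})\le\psi(\text{mismatch})$. The min-max term in (3) then equals
$$x\,\psi(\text{match})+(1-x)\,\psi(\text{mismatch}).\tag{6}$$
So $\psi(z_i)=\sum_{l=m-i+1}^m x^{-l}$ solves (3) in the pit of depth $m\ge1$. By Lemma 6, $T(x)=\Theta(x^{-m})$. By Theorem 2, some state has exponent $m$.

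*All other rationals above $2$ occur.* Let $d=m+\varphi$, where $m\ge2$ is an integer and $\varphi\in(0,1)$ has denominator $q\ge2$. Put $\sigma_0:=0$ and $\sigma_q:=m$. For $0<b<q$, let $\sigma_b$ be the number in $[1,2)$ with $\sigma_b+b\varphi\in\mathbb Z$. For $0\le b<q$, put
$$j_b:=\sigma_{b+1}-\sigma_b+\varphi.$$
These numbers are integers. We have $j_0=2$ and $j_{q-1}=m-1$, and all others lie in $\{0,1\}$. Thus $0\le j_b\le m$, $\sigma_b\le m$, and
$$\sigma_b+j_b-d=\sigma_{b+1}-m.\tag{7}$$

The game consists of a pit of depth $m$, an absorbing target $\ell_0$, and pennies states $\ell_1,\dots,\ell_m$. At $\ell_j$, a match leads to $\ell_{j-1}$ and a mismatch to $z_0$. At $z_0$, both players have actions $0,\dots,q-1$, and
$$\delta(z_0,a,b)=\begin{cases}\ell_{j_b}&\text{if }a=b,\\ z_m&\text{if }a=b+1,\\ z_0&\text{otherwise.}\end{cases}$$
The uniform strategy wins from every state. For $d=5/2$, this is the game of Section 3.

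For a constant $K\ge1$, let
$$H:=Kx^{-d},\qquad H_j:=x^jH-\sum_{l=0}^{j-1}x^l,\qquad M:=\sum_{l=1}^m x^{-l}.$$
For small $x$ and $0\le j\le m$, we have $\frac12x^jH\le H_j\le x^jH$ and $x^{-m}\le M\le2x^{-m}$. Define
$$\psi(\ell_j):=H-H_j,\qquad\psi(z_i):=H+\sum_{l=m-i+1}^m x^{-l}.$$
Then $\psi\ge0$ and $\psi(\ell_0)=0$. By (6) and $H_j=xH_{j-1}-1$, the function $\psi$ satisfies (3) with equality at every pennies state.

It remains to examine $z_0$. Write a distribution there as $p(a)=\xi_ax^{\sigma_a}$, and set $p(q)=\xi_q=0$. The expected decrease of $\psi$ against $b$ is
$$E_b:=\psi(z_0)-\psi(z_0,p,b)=p(b)H_{j_b}-p(b+1)M.$$
By (7),
$$x^{\sigma_{b+1}-m}\big(\tfrac K2\xi_b-2\xi_{b+1}\big)\ \le\ E_b\ \le\ x^{\sigma_{b+1}-m}\big(K\xi_b-\xi_{b+1}\big).$$

For the upper bound on $T$, take $K=6q$ and $\xi_a=1/q$ for $0<a<q$, and give the remaining mass to action $0$. Since these $\sigma_a$ are at least $1$, we have $\mathrm{dev}(p)\le x$ and $\xi_0\ge\frac12\ge1/q$. Since $\sigma_{b+1}\le m$, we get $E_b\ge1$ for all $b$. Lemma 6 gives $\tau_x\le\psi$, so $T(x)=O(x^{-d})$.

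For the lower bound, take $K=1$ and any $p$. If $\xi_b\le\xi_{b+1}$ for some $b<q-1$, then $E_b\le0$. Otherwise $E_{q-1}\le\xi_{q-1}\le\xi_0\le1$. In both cases some $b$ has $E_b\le1$. Lemma 6 gives $\tau_x\ge\psi$, so $T(x)\ge x^{-d}$.

By Theorem 2, some state of this game has exponent $d$.

*The value $\infty$ occurs.* Take a pennies state $v$ where a match leads to an absorbing state $\mathit{goal}$ and a mismatch leads to a state $\mathit{bad}$, which returns to $v$. Give Player 2 a third action, *wait*, which stays at $v$. The objective is $\Diamond\Box\neg\mathit{bad}$, and the uniform strategy wins.

Now let Player 1 obey any schedule. For $k=0,1,\dots$, Player 2 waits until $\varepsilon_t\le2^{-k-2}$ and then mismatches her default action. The play reaches $\mathit{goal}$ with probability at most $\frac12$, and otherwise it visits $\mathit{bad}$ infinitely often. So $d(v)=\infty$. ∎

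### A.4 Proofs for Section 7

**Proof of Theorem 4.** The uniform strategy wins the Büchi objective from all $n+2$ states, so Theorem 2 bounds its exponent by $n+1$. Always hiding wins the co-Büchi objective.

For the conjunction, cut the play into *trials* at the visits to $s_n$. A trial lasts at most $n+1$ rounds. Call it *good* if it visits $s_0$ and *bad* if it visits $\mathit{bad}$. Probabilities for a trial are conditioned on the history at its start. Let $d:=2^{n-1}$.

*Suppose $\sum_t\varepsilon_t^d=\infty$.* Consider a trial that starts in round $t$ after exactly $k$ good trials, and put $\theta:=2^{-k-1}$. Player 1 runs at $s_i$ with probability $y_i$, where
$$y_1:=\theta\varepsilon_{t+n},\qquad y_i:=\theta\,y_1\cdots y_{i-1}\quad(i\ge2).$$
This obeys $\varepsilon$. With $P_i:=y_1\cdots y_i$ and $P_0:=1$, we have $y_i\le\theta P_{i-1}$ and $P_n=\theta^{2^n-1}\varepsilon_{t+n}^d$.

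Whatever Player 2 does, the play moves from $s_i$ to $s_{i-1}$ with probability at least $y_i$. So from $s_i$, the trial is good with probability at least $P_i$. A throw at $s_i$ leads directly to $\mathit{bad}$ with probability $y_i\le\theta P_{i-1}$, and to a good trial with probability at least $P_{i-1}/2$. Summing over $i$ gives
$$\Pr(\text{bad})\le2n\theta\,\Pr(\text{good}).$$
Among the trials that start after exactly $k$ good ones, at most one is good. The expected number of bad trials among them is thus at most $n2^{-k}$. Summing over $k$ shows that almost surely only finitely many trials are bad.

On a play with finitely many good trials, $\theta$ is eventually constant. A trial starts at least every $n+1$ rounds and $\varepsilon$ is monotone, so the numbers $P_n$ then have infinite sum. By (T3), such plays have probability $0$. Hence Player 1 wins.

*Suppose $\sum_t\varepsilon_t^d<\infty$.* Fix a strategy obeying $\varepsilon$. Score a trial $+1$ if it is good, $-1$ if it is bad, and $0$ otherwise. For a trial starting in round $t$, we show by induction that Player 2 can hold the expected score from $s_i$ to at most $w_i:=\varepsilon_t^{2^{i-1}}$. Let $y$ be the current probability of running.

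- At $s_1$, if $y\le\varepsilon_t$, waiting gives at most $w_1$. Otherwise the schedule forces $y\ge\frac12$, and throwing gives $1-2y\le0$.
- At $s_i$ with $i\ge2$, if $y\le w_{i-1}$, waiting gives at most $w_{i-1}^2=w_i$. Otherwise throwing gives at most $(1-y)w_{i-1}-y\le0$.

So Player 2 can ensure $\Pr(\text{good})\le\Pr(\text{bad})+\varepsilon_t^d$ in every trial. The last terms have a finite sum over all trials. By (T3), almost every play with infinitely many good trials then has infinitely many bad ones. Hence Player 1 wins with probability $0$. ∎
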